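# Sample complexity of intrinsic dimension identification through Lipschitz-stable autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we consider $N$ independent observations of a population and ask how large $N$ must be to identify the number of parameters that vary in it, when the parametrization is only known to be bi-Lipschitz. Boulakia, Liu and Lombardi proposed to read this number from the product of the Lipschitz constants of an encoder and a decoder. For a bi-Lipschitz image of a $d$-dimensional cube, sampled with a density bounded above and below, we prove that the least product needed to reproduce the data with $p$ latent variables has exact order $N^{1/d}$, with high probability, whenever $d/2<p<d$.

We then test the populations that have an exact autoencoder with $p$ latent variables and product at most $K$ against those that contain a $d$-dimensional piece of mass $a$ and condition number $\kappa$. The criterion succeeds with $C(K\kappa)^d/a$ observations, as does a variant computable in polynomial time for fixed $p$. No test improves on this by more than a constant factor, provided that $d/2<p<d$, that $K$ and the ambient dimension are large, that $a$ is bounded away from $1$, and that $\kappa\ge2$ satisfies $\kappa^{d-p}\le K^{2p-d-\eta}$ for a fixed $\eta>0$.

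## 1 Introduction

Measurements collected on a population of cells, patients or repeated experiments are often long vectors that depend on a few parameters. Before such data can regularize an inverse problem, one has to know how many parameters vary. This number is the intrinsic dimension of the population.

Let us fix some notation. A model associates an output $u=\varphi(\theta)\in\mathbb R^n$ to a parameter $\theta\in\mathbb R^d$. We observe independent outputs $U_N=\{u^{(1)},\dots,u^{(N)}\}$, without the parameters, and we look for $d$. In parameter identification, the natural hypothesis is that the direct and inverse problems are Lipschitz stable, which means that $\varphi$ is bi-Lipschitz.

Two classical families of methods are available.

1. *Methods based on volume growth.* They estimate the exponent with which the mass of a ball depends on its radius [7, 11, 14]. A bi-Lipschitz map can falsify this exponent over a very long range of scales (Remark 3.3).

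2. *Methods based on smoothness.* For manifolds with a lower bound on the reach, finite-sample guarantees are known [2, 5, 6], as well as lower bounds [9, 19]. Lipschitz stability gives no control of the reach, so these guarantees do not apply here.

Boulakia, Liu and Lombardi [3] proposed another approach. They train an encoder $\Psi$ and a decoder $\Psi^\dagger$ with $p$ latent variables, and they detect the case $p<d$ through a large product $\gamma\gamma^\dagger$ of Lipschitz constants. Their justification relies on stable manifold widths [4] and covering numbers: a uniform error $\epsilon$ on the whole manifold forces $\gamma\gamma^\dagger\ge c\,\epsilon^{1-d/p}$. They leave open how the criterion behaves on a finite data set, and how much data it needs.

We answer these two questions. On $N$ observations, the covering argument gives the lower bound $cN^{1/p-1/d}$, which is only $cN^{1/(d(d-1))}$ at the decisive value $p=d-1$. Matoušek's general embedding theorem [12] gives the upper bound $N^{2/p}$, up to logarithms. For a bi-Lipschitz cube with a density bounded above and below, we show that the true order is $N^{1/d}$ throughout the range $d/2<p<d$.

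Our main result concerns the associated statistical test. If the product is limited to $K$, the criterion detects a $d$-dimensional piece of mass $a$ and condition number $\kappa$ from $C(K\kappa)^d/a$ observations. This order is optimal among all tests under the restrictions of Theorem 2.3: $p>d/2$, large $K$ and $n$, $a$ bounded away from $1$, and $\kappa$ between $2$ and an explicit power of $K$. This contrasts with the estimation of a support size, where the plug-in method can be beaten by a logarithmic factor [20].

Several ingredients have a history. Topological lower bounds on distortion go back to [12], the Borsuk–Ulam theorem is used for this purpose in [1], and topological obstructions for autoencoders are studied in [10]. Random samples are combined with the Borsuk–Ulam theorem in [8]. We use the form of that theorem in terms of chains [18, 21], together with a Peierls argument. The proof of optimality uses the moment-matching method of [15, 20]. Its new element is an inclusion–exclusion construction of two random populations with the same local law, only one of which contains a large connected $d$-dimensional piece.

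The paper is organized as follows. In Section 2, we state the problem and the results, and we prove that the test succeeds. In Section 3, we construct autoencoders below the intrinsic dimension. Section 4 proves optimality, and Section 5 discusses what remains open. Two auxiliary proofs are given in Appendix A.

## 2 Dimension identification

### 2.1 Problem statement

We write $|\cdot|$ for the Euclidean norm. For $U\subset\mathbb R^n$, let

$$\Gamma_p(U)=\inf\big\{\gamma\gamma^\dagger:\ \Psi^\dagger\circ\Psi(u)=u\ \text{ for all }u\in U\big\},\tag{2.1}$$

where $\Psi:\mathbb R^n\to\mathbb R^p$ is $\gamma$-Lipschitz and $\Psi^\dagger:\mathbb R^p\to\mathbb R^n$ is $\gamma^\dagger$-Lipschitz. We set $\Gamma_p=1$ for a single point. By Kirszbraun's extension theorem, $\Gamma_p(U)$ is the infimum of the bi-Lipschitz distortions of maps $U\to\mathbb R^p$. It is nondecreasing in $U$ and nonincreasing in $p$.

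A population is a Borel probability measure $\mu$ on $\mathbb R^n$. We consider two classes.

- $\mathcal H_0(p,K)$ consists of the populations with $\Gamma_p(\operatorname{supp}\mu)\le K$.
- $\mathcal H_1(d,\kappa,a)$ consists of the populations with $\mu\ge a\,\varphi_\#\mathrm{Leb}$, for some $\varphi:[0,1]^d\to\mathbb R^n$ and some $s>0$ such that

$$s|\theta-\theta'|\le|\varphi(\theta)-\varphi(\theta')|\le\kappa s|\theta-\theta'|.\tag{2.2}$$

We call the image of $\varphi$ the *patch*. Its position and scale are unknown, and the remaining mass $1-a$ is arbitrary.

For $1\le p<d$, let $N^*$ be the least sample size for which some test, possibly randomized, distinguishes the two classes with error probability at most $1/4$ for every population in either class.

### 2.2 Main results

The first result describes the criterion on a random data set.

**Theorem 2.1.** *Let $1\le p<d$ and $\mu=\varphi_\#\pi$, where $\varphi$ satisfies (2.2) and $\pi$ has a density on $[0,1]^d$ bounded above and below by positive constants. There are $c,C>0$, depending on $\mu$, such that with probability tending to $1$ as $N\to\infty$,*

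$$
\begin{aligned}
cN^{1/d}&\le\Gamma_p(U_N)\le CN^{1/d} &&\text{if } p>d/2,\\
cN^{1/p-1/d}&\le\Gamma_p(U_N)\le N^{1/p-1/d}(\log N)^C &&\text{if } p\le d/2.
\end{aligned}
$$

*On the same event, $\gamma\gamma^\dagger\ge cN^{1/d}$ for every autoencoder with $p$ latent variables whose training loss satisfies*

$$\frac1N\sum_{i=1}^N|u^{(i)}-\Psi^\dagger\circ\Psi(u^{(i)})|^2\le cN^{1/d-1}.$$

The next two results determine the sample complexity.

**Theorem 2.2.** *Let $1\le p<d$, $K,\kappa\ge1$ and $0<a\le1$. The test that rejects $\mathcal H_0(p,K)$ when $\Gamma_p(U_N)>K$ has error probability zero on $\mathcal H_0(p,K)$. On $\mathcal H_1(d,\kappa,a)$, its error probability is at most $\exp(-c(aN)^{1/d})$ as soon as*

$$N\ge C(K\kappa)^d/a,$$

*where $c,C>0$ depend only on $d$. The same guarantees hold for a test computable from $K$ and the pairwise distances in $N^{O(p)}$ operations.*

**Theorem 2.3.** *(i) Fix $d/2<p<d$, $\eta>0$ and $0<a_0<1$. There are $c,C,K_0>0$, depending only on these quantities, such that*

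$$c\,\frac{(K\kappa)^d}{a}\le N^*\le C\,\frac{(K\kappa)^d}{a}$$

*whenever $K\ge K_0$, $\kappa\ge2$, $\kappa^{d-p}\le K^{2p-d-\eta}$, $0<a\le a_0$ and $n\ge C\kappa^{d-p}$.*

*(ii) Fix $1\le p\le d/2$, $\kappa\ge2$, $0<a<1$, and $n$ large enough in terms of $d$. Then $N^*=K^{pd/(d-p)+o(1)}$ as $K\to\infty$.*

For $p=d-1$, part (i) gives the order $K^d/a$ when $\kappa=2$ and $d\ge3$. It gives $K^{2d}/a$ when $\kappa=K$ and $d\ge4$.

To pass from testing to estimation, set $\mathcal P(d)=\mathcal H_0(d,K)\cap\mathcal H_1(d,\kappa,a)$.

**Corollary 2.4.** *If $\mu\in\mathcal P(d)$ and $N\ge C(K\kappa)^d/a$, the estimator*

$$\hat d=\min\{p\ge1:\Gamma_p(U_N)\le K\}$$

*equals $d$ with probability at least $1-\exp(-c(aN)^{1/d})$. Conversely, let $d\ge3$, $\kappa=2$ and $a\le1/3$, with $K$ and $n$ large in terms of $d$. Any estimator that is correct with probability at least $3/4$ throughout $\mathcal P(d-1)\cup\mathcal P(d)$ needs $N\ge cK^d/a$.*

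In the proofs, $c$ and $C$ may change from line to line. They depend only on $d$ unless stated otherwise.

### 2.3 A certificate for the criterion

#### 2.3.1 Description of the certificate

Let $U$ be finite and $0<r<R$. We define a simplicial complex $\mathcal C(U;r,R)$. Its vertices are the ordered pairs $(u,v)\in U^2$ with $|u-v|\ge R$. A set of vertices is a simplex if any two of its members $(u,v)$ and $(u',v')$ satisfy $|u-u'|\le r$ and $|v-v'|\le r$.

The map $\iota(u,v)=(v,u)$ is a simplicial involution. Since $r<R$, no simplex contains both a vertex and its image.

A *$p$-certificate at scales $(r,R)$* is a sequence $b_0,\dots,b_p$, where $b_j$ is a $j$-chain of this complex with coefficients modulo $2$, such that

$$b_0\text{ has an odd number of vertices},\qquad\partial b_j=b_{j-1}+\iota b_{j-1}\quad(1\le j\le p).\tag{2.3}$$

Truncating a certificate gives a certificate of any lower order.

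**Lemma 2.5.** *Suppose that $U$ has a $p$-certificate at scales $(r,R)$. Every autoencoder with $p$ latent variables and error at most $\epsilon$ at each point of $U$ satisfies*

$$R\le2\epsilon+2\gamma\gamma^\dagger r.$$

*In particular, $\Gamma_p(U)\ge R/(2r)$.*

This is a form of the Borsuk–Ulam theorem. The proof is given in Appendix A.

#### 2.3.2 Existence of a certificate

Filling every cell of a grid with observations would cost an extra logarithm. We only need a symmetric hypersurface that avoids the empty cells.

**Proposition 2.6.** *There are $c,C_1>0$ with the following property. Let $\mu\in\mathcal H_1(d,\kappa,a)$, with $s$ as in (2.2), and assume that $h=(aN)^{1/d}\ge10C_1\kappa$. With probability at least $1-e^{-ch}$:*

*(a) after deleting any set of at most $ch$ observations, the data have a $(d-1)$-certificate at scales $r=C_1\kappa s/h$ and $R=s/5$, formed from points of the patch;*

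*(b) the data contain at least $ch^d$ points of the patch at mutual distances at least $s/h$.*

*Proof.* We translate the parameter cube to $[-1/2,1/2]^d$. Each observation can be generated by drawing, with probability $a$, a uniform parameter $\theta$ and returning $\varphi(\theta)$, and otherwise drawing from another law.

Let $\lambda_0\ge1$ be a large constant, and let $t$ be the largest integer such that $q=4t+1$ satisfies $h^d/q^d\ge\lambda_0$. If $C_1$ is large enough, then $t\ge ch$ and $10\sqrt d\le q\le h$. Divide the cube into $q^d$ closed cells, centered at the points $z/q$ with $z\in\mathbb Z^d$ and $|z|_\infty\le2t$.

A cell is *empty* if it contains no drawn parameter. Any $j$ given cells are all empty with probability at most $e^{-\lambda_0j}$. The cell $z$ is *bad* if $z$ or $-z$ is empty. A *path* is a sequence of distinct cells in which consecutive cells touch.

If a path of $t$ cells has at least $t/2$ bad cells, then at least $t/4$ cells are empty among the cells of the path and their opposites. The probability that this happens for some path is at most

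$$q^d\,3^{dt}\,4^t\,e^{-\lambda_0t/4}\le e^{-t}$$

for $\lambda_0$ large enough. We work on the complementary event.

Every straight row of $t$ cells then has at least $t/2$ nonempty cells. Hence there are at least $cq^d$ nonempty cells, no two of which touch. This proves (b).

For (a), delete fewer than $t/4$ observations. Almost surely each parameter lies in only one cell, so a deletion creates at most two bad cells. There is therefore still no path of $t$ bad cells.

Let $\Omega$ be the union of the central cells $|z|_\infty\le t$ and of all bad cells joined to them by a path of bad cells. This set is symmetric, and its cells satisfy $|z|_\infty\le2t-1$. Every $\theta\in\partial\Omega$ has $|\theta|\ge t/q\ge1/5$. It also belongs to a cell that touches $\Omega$ without being part of it, and such a cell is not bad. We can thus choose a remaining observation $u(\theta)$ whose parameter is within $\sqrt d/q$ of $\theta$.

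Take the barycentric subdivision of the grid. The coordinate hyperplanes are subcomplexes of it. Let $\Omega_j$ be the sum of the $j$-simplices in $\Omega\cap(\mathbb R^j\times\{0\})$, and let $\Omega_j^+$ be the part where $\theta_j\ge0$. Define

$$\beta_j=\partial\Omega_{j+1}^++\Omega_j,\qquad0\le j\le d-1.$$

A $j$-simplex that meets the interior of $\Omega$ occurs zero or two times in this expression. Thus $\beta_j$ is supported on $\partial\Omega$. Writing $\iota\theta=-\theta$, we have $\Omega_j=\Omega_j^++\iota\Omega_j^+$ for $j\ge1$, and $\iota\Omega_{j-1}=\Omega_{j-1}$. Therefore

$$\partial\beta_j=\partial\Omega_j=\beta_{j-1}+\iota\beta_{j-1}.$$

Moreover, $\beta_0=\partial\Omega_1^++\{0\}$ has an odd number of vertices.

Send each vertex $\theta$ of $\partial\Omega$ to $(u(\theta),u(-\theta))$. By (2.2),

$$|u(\theta)-u(-\theta)|\ge s\big(2/5-2\sqrt d/q\big)\ge s/5.$$

If $\theta,\theta'$ belong to one simplex, then $|u(\theta)-u(\theta')|\le3\sqrt d\,\kappa s/q\le r$. We obtain a simplicial map to the complex of the remaining data, and it commutes with $\iota$. The images of the chains $\beta_j$ satisfy (2.3). □

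#### 2.3.3 Implementation of the test

Approximating the least distortion of a general finite metric space in $\mathbb R^p$ is NP-hard [13]. The certificate avoids this computation.

*Proof of Theorem 2.2.* Under $\mathcal H_0(p,K)$, monotonicity gives $\Gamma_p(U_N)\le K$ almost surely. By Lemma 2.5, there is then no $p$-certificate with $R>2Kr$.

Under $\mathcal H_1(d,\kappa,a)$, if $h>10C_1K\kappa$, Proposition 2.6 supplies such a certificate with probability at least $1-e^{-ch}$. Lemma 2.5 then gives $\Gamma_p(U_N)>K$.

We may therefore also use the test that rejects when such a certificate exists. It suffices to try values of $r$ and $R$ among the pairwise distances. For each choice, (2.3) is a linear system over the field with two elements, with $O(N^{2p+2})$ unknowns, which Gaussian elimination solves. □

**Remark 2.7.** A closed manifold of dimension $p$ does not embed in $\mathbb R^p$, so it does not belong to the null class. To include it, require $\Gamma_p\le K$ only on subsets of the support of diameter at most $2r_0$, and require the patch to have diameter at most $r_0$. Apply the test in each ball of radius $r_0$ centered at an observation. Theorem 2.2 is unchanged, because the certificate uses only points of the patch. Theorem 2.3 is also unchanged, because its examples can be rescaled.

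## 3 Lipschitz-stable autoencoders below the intrinsic dimension

### 3.1 A construction for tiled sets

From now on, $m=d-p$. Let $q\ge\ell\ge1$ and $k,M\ge1$, and fix an integer $A\ge1$. A finite Euclidean set $Y$ is *$(q,k,\ell,M)$-tiled* if it is partitioned into tiles, and each $u\in Y$ has a position

$$\theta(u)=(x(u),y(u))\in[0,q]^p\times[0,q]^m,$$

with the following properties.

- **(T1)** $|x(u)-x(v)|\le|u-v|\le|x(u)-x(v)|+|y(u)-y(v)|/k+A$.
- **(T2)** Points in different tiles are at distance at least $1/A$.
- **(T3)** Each tile has at most $M$ points, and has an address $z\in\mathbb Z^d$ such that $|\theta(u)-\ell z|\le A\ell$ on the tile. At most $A$ tiles share an address.

In both applications, $A$ depends only on $d$.

**Proposition 3.1.** *There is $C=C(d,A)$ such that every such set satisfies*

$$
\Gamma_p(Y)\le
\begin{cases}
C\big(q/k+M\ell\,k^{m/(p-m)}\big)&\text{if }p>m,\\
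C\,M\ell\,q^{m/p}\log(2q)&\text{if }p\le m.
\end{cases}\tag{3.1}
$$

*Proof.* We use Matoušek's theorem that every metric space with $M$ points embeds in the line with distortion $O(M)$ [12]. A tile $T$ has diameter at most $C\ell$. It therefore has a noncontracting, $CM$-Lipschitz map $e_T:T\to[0,B]$, where $B=CM\ell$.

Write addresses as $(\xi,\zeta)\in\mathbb Z^p\times\mathbb Z^m$. A *column* is the union of the tiles with a given $\xi$. Within a column,

$$|u-v|\le\ell|\zeta-\zeta'|/k+C\ell.\tag{3.2}$$

Let $W$ be the right-hand side of (3.1), with a large enough constant. We first construct on each column a map $f$ to $\mathbb R^p$ such that $|f|\le W$ and $|f(u)-f(v)|\ge c|u-v|$. Below, $\mathbf e$ denotes a fixed unit vector.

*Case $p>m$.* Call two tiles of the column neighbors if $|\zeta-\zeta'|\le k$. Each tile has at most $Ck^m$ neighbors. A greedy coloring gives vectors $j_T\in\mathbb Z^{p-m}$, distinct for neighbors, with $|j_T|\le Ck^{m/(p-m)}$. For $u\in T$, set

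$$f(u)=\big(\ell\zeta/k,\ \ 2Bj_T+e_T(u)\mathbf e\big)\in\mathbb R^m\times\mathbb R^{p-m}.$$

For neighbors, the second components differ by at least $B$, while $|u-v|\le C\ell$. For other distinct tiles, the first components differ by $\ell|\zeta-\zeta'|/k\ge\ell$, and (3.2) applies. On a single tile, $f$ is noncontracting.

*Case $p\le m$.* An $m$-dimensional grid with $2^{pj}$ points per side has a map into a cube of side $\sigma_j$ in $\mathbb R^p$ that is noncontracting for the sup norms, where

$$\sigma_0=0,\qquad\sigma_{j+1}=2^m\big(\sigma_j+2^{p(j+1)}\big).$$

Indeed, divide the larger grid into $2^{pm}$ subgrids, and arrange their images in an array with $2^m$ entries per side and gaps $2^{p(j+1)}$. Since $p\le m$, we have $\sigma_j\le2^pj\,2^{mj}$.

We thus have such a map $H$ on the addresses $\zeta$, with $|H|\le Cq^{m/p}\log(2q)$. Number the tiles sharing an address by $j_T\in\{0,\dots,A-1\}$, and set

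$$f(u)=4AB\,H(\zeta)+(2Bj_T+e_T(u))\mathbf e.$$

Distinct tiles with the same address are separated by at least $B$. Tiles with different addresses are separated by at least $2AB|\zeta-\zeta'|_\infty$. Again (3.2) gives the required lower bound.

*Assembly of the columns.* Set $\Psi(u)=4W\xi+f(u)$. On a tile, this map is $CM$-Lipschitz. For different tiles, (T1)–(T3) give

$$|\Psi(u)-\Psi(v)|\le4W|\xi-\xi'|+2W\le CW(|u-v|+1)\le CW|u-v|.$$

Within a column, the lower bound for $f$ applies. For different columns, $|\Psi(u)-\Psi(v)|\ge2W|\xi-\xi'|$, whereas

$$|u-v|\le\ell|\xi-\xi'|+C\ell+Cq/k\le CW|\xi-\xi'|.$$

The distortion of $\Psi$ is therefore at most $CW$. □

### 3.2 Growth of the criterion on a random data set

In a finite subset of $[0,q]^d$, join two points when their sup distance is at most $2$. We call the connected components *clusters*. Set

$$w=\lceil\log^2q\rceil,\qquad\lambda_*=(e\,4^d)^{-1}.$$

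**Lemma 3.2.** *Consider in $[0,q]^d$ either a Poisson process of intensity at most $\lambda_*$, or $N$ independent points with density at most $\lambda_*/N$. With probability tending to $1$ as $q\to\infty$, every cluster has sup diameter at most $w-2$.*

*Proof.* The expected number of sequences of $j+1$ distinct, successively joined points is at most $\lambda_*q^d(4^d\lambda_*)^j\le q^de^{-j}$. A cluster of larger diameter contains such a sequence with $j=\lceil(w-2)/2\rceil$. □

*Proof of Theorem 2.1.* Here the constants may depend on $\mu$.

Proposition 2.6(a) and Lemma 2.5 give $\Gamma_p(U_N)\ge cN^{1/d}$. If the training loss is at most $cN^{1/d-1}$ with $c$ small enough, Markov's inequality shows that the observations with error greater than $R/4$ are few enough to be deleted in Proposition 2.6(a). Lemma 2.5 then gives $\gamma\gamma^\dagger\ge R/(4r)\ge cN^{1/d}$.

Next, consider a noncontracting $\Gamma$-Lipschitz map from $U_N$ to $\mathbb R^p$. It sends the points of Proposition 2.6(b) to $(s/h)$-separated points in a ball of radius $C\Gamma\kappa s$. Comparing volumes yields

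$$\Gamma_p(U_N)\ge c\,h^{d/p-1}/\kappa.\tag{3.3}$$

This proves the lower bounds.

For the upper bounds, it suffices by (2.2) to embed the parameters. Let $b$ bound their density, and dilate the cube to $[0,q]^d$ with $q=(bN/\lambda_*)^{1/d}$. Take $k=1$ and $\ell=w$. Give each cluster the address $\lfloor\theta/\ell\rfloor$ of one of its points, and let a tile be the union of the clusters with a given address.

By Lemma 3.2, with high probability each tile lies in the cube of side $3\ell$ surrounding its address cell. Such a cube contains at least $M=(3\ell)^d$ points with probability at most $(e\lambda_*)^M\le4^{-M}$. A union bound shows that the sample is $(q,1,\ell,M)$-tiled with probability tending to $1$. Since $M\ell$ is bounded by a power of $\log N$, Proposition 3.1 concludes the proof. □

**Remark 3.3.** Volume growth can be misleading far beyond $K^d$ observations. Give the grid $\{1,\dots,q\}^{d-1}$ the metric $|x-x'|^{(d-1)/d}$, which is Euclidean by Schoenberg's theorem [16]. The identity map to $\mathbb R^{d-1}$ has distortion at most $Cq^{1/d}$. The uniform law thus belongs to $\mathcal H_0(d-1,K)$ for some $q$ of order $K^d$, and its support has order $K^{d(d-1)}$ points. Yet a ball of radius $r$ contains order $r^d$ points, at every scale from the smallest distance to the diameter.

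## 4 Optimality of the criterion

We construct one random population in each class, such that the resulting samples have almost the same law. Throughout this section, $q$ and $k$ are positive integers. All limits are taken as $q\to\infty$ and are uniform in $k$. A *Poisson sample* of a random finite measure is a Poisson process with that intensity, conditionally on the measure.

### 4.1 Two populations with the same local law

Keep $w=\lceil\log^2q\rceil$, and now take $\ell=w^2$. Let $Z=\{z\in\mathbb Z^d:\ell z\in[0,q]^d\}$. We cover the cube by the overlapping boxes

$$D_z=[0,q]^d\cap\big(\ell z+[-w,\ell+w]^d\big),\qquad z\in Z.$$

Every subset of the cube of sup diameter at most $w$ lies in one of these boxes.

For $\sigma\subset Z$, set $D_\sigma=\bigcap_{z\in\sigma}D_z$, with $D_\emptyset=[0,q]^d$. We call $\sigma$ a *sheet* if $D_\sigma$ is nonempty. Let $\mathcal S_0$ be the family of sheets of odd cardinality, and $\mathcal S_1$ the family of sheets of even cardinality. All sheets of $\mathcal S_0$ are small, whereas $\mathcal S_1$ contains the whole cube. Each point lies in at most $2^d$ boxes, hence in at most $J=2^{2^d}$ sheets.

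The two families agree locally. If $S\subset D_z$, the map

$$\sigma\longmapsto\sigma\,\triangle\,\{z\}\tag{4.1}$$

is a bijection between the odd and the even sheets meeting $S$, and it preserves $D_\sigma\cap S$. In particular, the number $\chi(\theta)$ of sheets containing $\theta$ is the same in both families. It equals $1$ outside the overlaps, whose relative volume is $O(w/\ell)=o(1)$.

We now separate the sheets in additional dimensions. For each integer point $v$ of the cube, let

$$\phi_v(\theta)=\prod_{j=1}^d(1-|\theta_j-v_j|)_+.$$

These functions form a partition of unity. We say that $v$ is *active* at $\theta$ if $\phi_v(\theta)>0$. Since $D_\sigma$ has integer corners, it contains every vertex active at one of its points.

Fix $i\in\{0,1\}$. Independently for each $v$, choose a uniformly random injection

$$\omega_v:\{\sigma\in\mathcal S_i:v\in D_\sigma\}\longrightarrow\{1,\dots,J\}.$$

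Let $[v]$ be the class of $v$ modulo $(4\mathbb Z)^p\times(4k\mathbb Z)^m$, and take orthonormal vectors $\mathbf e_{[v],j}$ with $1\le j\le J$. For $\theta=(x,y)\in D_\sigma$, define

$$\varphi_\sigma(\theta)=\Big(x,\ \frac yk,\ \delta\sum_v\phi_v(\theta)\,\mathbf e_{[v],\omega_v(\sigma)}\Big).\tag{4.2}$$

Here $\delta=\delta(d)\in(0,1]$ is chosen so that the last component is $1$-Lipschitz. The construction uses $d+4^dk^mJ$ coordinates, and

$$|\theta-\theta'|/k\le|\varphi_\sigma(\theta)-\varphi_\sigma(\theta')|\le\sqrt2\,|\theta-\theta'|.\tag{4.3}$$

Distinct sheets of the same family satisfy

$$|\varphi_\sigma(\theta)-\varphi_{\sigma'}(\theta')|\ge\delta2^{-d}.\tag{4.4}$$

This is immediate if $|x-x'|\ge1$ or $|y-y'|\ge k$. Otherwise, a vertex active at $\theta$ and a vertex active at $\theta'$ have the same class only if they are equal, and in that case their labels differ. The last components are then orthogonal, and each has norm at least $\delta2^{-d}$.

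Finally, with $\lambda=\lambda_*/J$, we set

$$\Lambda_i=\lambda\sum_{\sigma\in\mathcal S_i}(\varphi_\sigma)_\#\big(\mathrm{Leb}|_{D_\sigma}\big).$$

Both measures have the same deterministic mass $(1+o(1))\lambda q^d$, which is at most $q^d$.

**Proposition 4.1.** *The laws of the Poisson samples of $\Lambda_0$ and $\Lambda_1$ are at total variation distance $o(1)$.*

*Proof.* In either model, the sample can be generated in three steps:

1. Draw a Poisson process $P$ of intensity $\lambda\chi\le\lambda_*$ in the cube.
2. Independently for each point of $P$, choose uniformly a sheet containing it.
3. Draw the labels $\omega_v$ and apply (4.2).

The first step is the same in both models. Condition on $P$. Points in different clusters have no active vertex in common, so the images of different clusters are independent.

Consider a cluster of sup diameter at most $w-2$. Together with its active vertices, it forms a set $S$ contained in some $D_z$. The bijection (4.1) identifies the sheet choices at every point of the cluster. It also identifies the uniformly random injections at every active vertex. The image of the cluster therefore has the same conditional law in both models.

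Thus the two conditional laws of the whole sample coincide whenever all clusters have sup diameter at most $w-2$. Lemma 3.2 shows that this event has probability $1-o(1)$. □

### 4.2 Discretization of the sheets

The small sheets are still $d$-dimensional. We must replace them by finite sets in the first population, while keeping a continuous patch in the second. Repeated observations could reveal this change, and we hide it by matching moments.

Fix $\tau>0$, and set $\varepsilon=q^{-\tau}$ and $L=\lceil d/\tau\rceil$. Let

$$\nu_1=\frac{1+a_0}{2}\,\delta_0+\frac{1-a_0}{2L}\sum_{j=1}^L\delta_{j/L},$$

where $\delta_t$ denotes a Dirac mass. Let $\nu_0$ be the Gauss quadrature of $\nu_1$ with $L$ nodes [17]. Since $\nu_1$ has $L+1$ support points, $\nu_0$ is a probability measure on $L$ points of the open interval $(0,1)$, and it has the same moments as $\nu_1$ up to order $2L-1\ge L$.

Given $\Lambda_i$, we define $\widetilde\Lambda_i$ as the sum of the following independent contributions, one for each $t$ in the support of $\nu_i$.

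- If $t=0$, keep the measure $\nu_i(\{0\})\Lambda_i$.
- If $t>0$, put an atom of mass $\varepsilon t$ at each point of a Poisson process of intensity $\nu_i(\{t\})\Lambda_i/(\varepsilon t)$.

**Lemma 4.2.** *The laws of the Poisson samples of $\widetilde\Lambda_0$ and $\widetilde\Lambda_1$, counted with multiplicity, are at total variation distance $o(1)$.*

The proof is given in Appendix A.

The mass of $\widetilde\Lambda_i$ has mean $(1+o(1))\lambda q^d$ and variance at most $\varepsilon q^d$. With high probability, it is therefore $(1+o(1))\lambda q^d$. Let $\mu_i$ be the normalization of $\widetilde\Lambda_i$, defined as a Dirac mass if this measure vanishes.

**Proposition 4.3.** *With probability $1-o(1)$, the support of $\mu_0$ is $(q,k,\ell,q^{2\tau})$-tiled and $\mu_1\in\mathcal H_1(d,2k,a_0)$. Moreover, for $N_0=\lfloor\lambda q^d/2\rfloor$, the mixtures $\mathbb E\,\mu_0^{\otimes N_0}$ and $\mathbb E\,\mu_1^{\otimes N_0}$ are at total variation distance $o(1)$.*

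*Proof.* The support of $\mu_0$ is finite because $\nu_0(\{0\})=0$. Take as a tile the atoms on a sheet $\sigma$, and as its address any $z\in\sigma$. Property (T1) follows from (4.2), and (T2) follows from (4.4). An address is used at most $2^{3^d}$ times.

The number of atoms on a sheet is a Poisson variable of mean at most $C\ell^dq^\tau$, where $C$ may depend on $\tau$ and $a_0$. For large $q$, it exceeds $q^{2\tau}$ with probability at most $2^{-q^{2\tau}}$. A union bound over the $O(q^d)$ sheets gives (T3).

For the second population,

$$\widetilde\Lambda_1\ge\frac{1+a_0}{2}\,\lambda\,(\varphi_\emptyset)_\#\big(\mathrm{Leb}|_{[0,q]^d}\big).$$

The estimate on the total mass and (4.3) give $\mu_1\in\mathcal H_1(d,2k,a_0)$ with high probability.

Finally, given $\widetilde\Lambda_i$, a Poisson sample listed in random order is an initial segment of a sequence of independent observations of $\mu_i$. Its length is at least $N_0$ with probability $1-o(1)$. We keep the first $N_0$ terms and apply Lemma 4.2. □

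### 4.3 Lower bounds on the sample size

*Proof of Theorem 2.3.* The upper bound in (i) is Theorem 2.2. For the lower bound, choose

$$k=\lfloor\kappa/2\rfloor,\qquad q=\lfloor c_1Kk\rfloor,\qquad\tau=\frac{\eta}{6d^2},$$

where $c_1>0$ is small. The hypothesis on $n$ provides enough coordinates for (4.2).

Since $p-m=2p-d$, the hypothesis on $\kappa$ gives $k^{m/(p-m)}\le K^{1-\eta/d}$ and $q\le K^d$. For large $q$ we also have $\ell\le q^\tau$. By Propositions 3.1 and 4.3, with high probability

$$\Gamma_p(\operatorname{supp}\mu_0)\le C\big(c_1K+K^{1-\eta/(2d)}\big)\le K/2,$$

provided $c_1$ is small and $K$ is large.

Let $\mu_*$ be the uniform law on a flat unit $p$-cube placed at a very large deterministic distance from the origin. Set

$$\mu_i'=\frac a{a_0}\,\mu_i+\Big(1-\frac a{a_0}\Big)\mu_*.$$

A noncontracting embedding of $\operatorname{supp}\mu_0$ whose image contains the origin extends to this cube, by sending it isometrically to the same large distance in $\mathbb R^p$. The ratios of distances between the two parts are then arbitrarily close to $1$. Consequently, with probability $1-o(1)$,

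$$\mu_0'\in\mathcal H_0(p,K),\qquad\mu_1'\in\mathcal H_1(d,\kappa,a).$$

Suppose that $N\le a_0N_0/(10a)$. In a sample of size $N$ from $\mu_i'$, the number of observations drawn from $\mu_i$ is binomial. Its law does not depend on $i$, and it exceeds $N_0$ with probability at most $1/10$. By Proposition 4.3, the two mixtures of samples are at total variation distance at most $1/10+o(1)$.

The two worst-case error probabilities of any test therefore have sum at least $9/10-o(1)$. For large $K$, they cannot both be at most $1/4$. Hence

$$N^*\ge\frac{a_0N_0}{10a}\ge c\,\frac{(K\kappa)^d}{a}.$$

For (ii), inequality (3.3) shows that the criterion succeeds with $O(K^{pd/(d-p)})$ observations. Conversely, take $k=1$, $a_0=a$ and any $\tau>0$. The second bound in (3.1) gives $\Gamma_p(\operatorname{supp}\mu_0)\le q^{m/p+3\tau}$ with high probability. The preceding argument applies with $q=\lfloor(K/2)^{1/(m/p+3\tau)}\rfloor$ and yields $N^*\ge cq^d$. Since $\tau$ is arbitrary, the result follows. □

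*Proof of Corollary 2.4.* On $\mathcal P(d)$, we have $\hat d\le d$ almost surely. If $d\ge2$, Theorem 2.2 with $p=d-1$ gives the reverse inequality with the stated probability.

For the converse, use the preceding construction with $p=d-1$, $\kappa=2$ and $\eta=a_0=1/2$, so that $k=1$. The flat cube has mass $1-2a\ge a$. Thus $\mu_0'\in\mathcal P(d-1)$ with high probability. It remains to check that $\mu_1'\in\mathcal H_0(d,K)$.

Give the sheet $\emptyset$ a color of its own. Each other sheet meets a bounded number of sheets. We can therefore choose integer colors $j(\sigma)\in[0,C]$ such that distinct boxes $D_\sigma$ of the same color are disjoint. They are then at distance at least $1$. Consider the map

$$\varphi_\sigma(\theta)\longmapsto\theta+2q\,j(\sigma)\,(1,0,\dots,0)\in\mathbb R^d.$$

On each color, it changes distances by bounded factors. Between different colors, the original distances lie in $[c,Cq]$ by (4.4), and the new distances lie in $[q,Cq]$. Its distortion is at most $Cq\le K/2$ if $c_1$ is small. Adding the distant cube as above gives $\mu_1'\in\mathcal P(d)$ with high probability. An estimator of the dimension would thus distinguish the two mixtures, and the same lower bound applies. □

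## 5 Conclusion and discussion

We have studied the Lipschitz criterion of [3] on a finite data set. For the regular populations of Theorem 2.1, it has order $N^{1/d}$ for every $d/2<p<d$, and it is at most $\kappa$ for $p\ge d$. The drop at the intrinsic dimension has a topological origin, and for $d\ge3$ it is much larger than covering numbers predict. In the range of Theorem 2.3(i), the resulting test has the optimal sample complexity up to a constant factor, and a linear system modulo $2$ achieves the same rate.

These results have several limits. For $p\le d/2$, we determine the exponents but not the exact orders. The lower bound allows an arbitrarily small fixed fraction of the population to lie outside the patch, and it does not cover $a=1$. It also leaves open the values of $\kappa$ beyond the stated range. We have not optimized the dependence of the constants on $d$.

Finally, $\Gamma_p$ describes the best autoencoder. Our lower bounds apply to every trained network with a small enough loss, but we do not prove that a training algorithm attains the upper bounds. The certificate test requires no training.

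## A Appendix

**Proof of Lemma 2.5.** Set $g(u,v)=\Psi(u)-\Psi(v)$ on the vertices, and extend $g$ affinely to each simplex. Then $g\circ\iota=-g$. We claim that $g$ has a zero.

Suppose that it has none. A small odd perturbation of its vertex values still has no zero. The vertices of a simplex lie in distinct orbits of $\iota$. We may therefore choose this perturbation so that, for every $1\le j\le p$, the map $(g_1,\dots,g_j)$ has no zero on a simplex of dimension less than $j$.

On a $j$-simplex, this map then has at most one zero, which is interior. Let $z_j$ be the number of simplices of $b_j$ containing such a zero, and let $z_0$ be the number of vertices of $b_0$.

In a $j$-simplex, the set

$$\{g_1=\dots=g_{j-1}=0,\ g_j\ge0\}$$

is either empty or a segment with two endpoints. These endpoints are exactly the zero of $(g_1,\dots,g_j)$, if there is one, and the points of facets at which $g_1=\dots=g_{j-1}=0$ and $g_j>0$.

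Count the endpoints modulo $2$ over all simplices of $b_j$. Those of the first kind contribute $z_j$. Those of the second kind are counted on $\partial b_j=b_{j-1}+\iota b_{j-1}$. For each zero of $(g_1,\dots,g_{j-1})$ on $b_{j-1}$, exactly one of that point and its opposite has $g_j>0$. They thus contribute $z_{j-1}$.

It follows that $z_j\equiv z_{j-1}$ modulo $2$. Since $z_0$ is odd, $z_p$ is odd, which is a contradiction.

Hence $0$ lies in the convex hull of the values of the original map $g$ at the vertices of some simplex. These values differ pairwise by at most $2\gamma r$. At any vertex $(u,v)$ of that simplex, we get $|\Psi(u)-\Psi(v)|\le2\gamma r$, and therefore

$$R\le|u-v|\le2\epsilon+2\gamma\gamma^\dagger r.\qquad\square$$

**Proof of Lemma 4.2.** Condition on $\Lambda_i$. An atom of mass $\varepsilon t$ is observed a Poisson number of times, with mean $\varepsilon t$. By the marking theorem, the points observed exactly $j\ge1$ times form independent Poisson processes with intensities $\alpha_j(\nu_i)\Lambda_i$, where

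$$\alpha_j(\nu)=\int e^{-\varepsilon t}\,\frac{(\varepsilon t)^{j-1}}{j!}\,d\nu(t).$$

With the convention $0^0=1$, this formula includes the continuous part.

We have $\sum_{j\ge1}\alpha_j(\nu)\le1$. The sample of $\widetilde\Lambda_i$ can therefore be obtained from a Poisson sample of $\Lambda_i$: independently for each point, give it multiplicity $j$ with probability $\alpha_j(\nu_i)$, and delete it with the remaining probability.

If we apply the rule associated with $\nu_0$ in both models, the total variation distance remains $o(1)$ by Proposition 4.1. It remains to replace $\nu_0$ by $\nu_1$ in the second model.

Expand the exponential in the definition of $\alpha_j$. The terms of degree at most $L$ cancel in the difference, and both measures are supported in $[0,1]$. Thus

$$\sum_{j\ge1}|\alpha_j(\nu_0)-\alpha_j(\nu_1)|\le\varepsilon^{L+1}\sum_{j\ge1}\sum_{l\ge0}\frac1{j!\,l!}\le e^2\varepsilon^{L+1}.$$

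The two rules can be coupled so that they disagree at a given point with at most this probability. The expected number of points is at most $q^d$. The additional total variation distance is therefore at most $e^2q^d\varepsilon^{L+1}\le e^2q^{-\tau}=o(1)$. □

## References

[1] M. Bădoiu, K. Dhamdhere, A. Gupta, Y. Rabinovich, H. Räcke, R. Ravi, and A. Sidiropoulos. "Approximation algorithms for low-distortion embeddings into low-dimensional spaces". In: *ACM–SIAM Symposium on Discrete Algorithms* (2005).

[2] A. Block, Z. Jia, Y. Polyanskiy, and A. Rakhlin. "Intrinsic dimension estimation using Wasserstein distance". In: *Journal of Machine Learning Research* 23 (2022).

[3] M. Boulakia, H. Liu, and D. Lombardi. "Parameter identification through gradient flow on latent variables". Preprint (2023).

[4] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. "Optimal stable nonlinear approximation". In: *Foundations of Computational Mathematics* 22 (2022), pp. 607–648.

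[5] T. K. Dey, F. Fan, and Y. Wang. "Dimension detection with local homology". In: *Canadian Conference on Computational Geometry* (2014).

[6] C. Fefferman, S. Mitter, and H. Narayanan. "Testing the manifold hypothesis". In: *Journal of the American Mathematical Society* 29 (2016).

[7] P. Grassberger and I. Procaccia. "Measuring the strangeness of strange attractors". In: *Physica D* 9 (1983).

[8] M. Kahle and F. Martinez-Figueroa. "The chromatic number of random Borsuk graphs". In: *Random Structures & Algorithms* 56 (2020).

[9] J. Kim, A. Rinaldo, and L. Wasserman. "Minimax rates for estimating the dimension of a manifold". In: *Journal of Computational Geometry* 10 (2019).

[10] M. D. Kvalheim and E. D. Sontag. "Why should autoencoders work?" In: *Transactions on Machine Learning Research* (2024). arXiv:2310.02250.

[11] E. Levina and P. J. Bickel. "Maximum likelihood estimation of intrinsic dimension". In: *Advances in Neural Information Processing Systems* 17 (2004), pp. 777–784.

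[12] J. Matoušek. "Bi-Lipschitz embeddings into low-dimensional Euclidean spaces". In: *Commentationes Mathematicae Universitatis Carolinae* 31 (1990), pp. 589–600.

[13] J. Matoušek and A. Sidiropoulos. "Inapproximability for metric embeddings into $\mathbb R^d$". In: *Transactions of the American Mathematical Society* 362 (2010), pp. 6341–6365.

[14] E.-J. Ong, O. Bobrowski, G. Reinert, and P. Skraba. "A universal nearest-neighbor estimator for intrinsic dimensionality". arXiv:2603.10493 (2026).

[15] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. "Strong lower bounds for approximating distribution support size and the distinct elements problem". In: *SIAM Journal on Computing* 39 (2009).

[16] I. J. Schoenberg. "Metric spaces and positive definite functions". In: *Transactions of the American Mathematical Society* 44 (1938).

[17] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 1939.

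[18] J. W. Walker. "A homology version of the Borsuk–Ulam theorem". In: *American Mathematical Monthly* 90 (1983).

[19] S. Weinberger. "The complexity of some topological inference problems". In: *Foundations of Computational Mathematics* 14 (2014).

[20] Y. Wu and P. Yang. "Chebyshev polynomials, moment matching, and optimal estimation of the unseen". In: *Annals of Statistics* 47 (2019).

[21] C.-T. Yang. "On theorems of Borsuk–Ulam, Kakutani–Yamabe–Yujobô and Dyson, I". In: *Annals of Mathematics* 60 (1954).
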